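# A Short Stability Proof for Distributed Event-based State Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given for the main stability theorem of Trimpe (2015). Agents estimate the state of a linear system from event-triggered measurements and inputs on a common bus, and periodically reset their estimates to the exact average. The theorem says that each estimate stays within a bounded distance of a centralized Luenberger observer, provided this observer is stable and the disturbances acting on the agents' estimators are bounded. The new proof restarts the centralized observer at every reset. It consists of a one-step norm inequality and a telescoping sum, and it uses neither the inter-agent error dynamics nor the dynamics of the average estimate. It also gives an explicit bound.

**Keywords:** Event-based estimation, distributed observers, synchronous resets, stability.

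## 1 Introduction

When several controllers share a network, sending every sample can be wasteful. Event-based estimators save bandwidth by withholding measurements that were predicted well enough. This complicates the analysis, because the observer gain switches with the data and individual modes may be unstable. With several agents there is a second difficulty: each agent decides whether to transmit on the basis of its own estimate, which the others need not share.

Trimpe (2015, Theorem 11) showed that periodic averaging of the estimates overcomes both difficulties. If the centralized observer being emulated is stable and the estimator disturbances are bounded, then every agent tracks that observer with bounded error. This holds for all thresholds and all averaging periods, without local detectability and without any bound on process or sensor noise.

In this note, we prove that theorem under the same assumptions by a simpler argument. Just after a reset, all agents hold one estimate. Start a copy of the centralized observer from it. Until the next reset, the agents can drift only a bounded distance from this copy, simply because the number of steps is bounded. Consecutive copies therefore start a bounded distance apart, and they approach each other exponentially. Summing a geometric series finishes the proof.

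The complete argument is Lemma 1 and the proof of Theorem 2 below.

### 1.1 Related work

The estimator was analyzed under perfect communication by Trimpe (2012). Resets were introduced by Trimpe (2014), and event-triggered inputs by Trimpe (2015). The simplest earlier proof known to us is that of Trimpe (2015, Section 4), which the journal version retains for known inputs (Trimpe, 2017, Theorem 3).

That proof first writes each agent's error as the stable centralized error system forced by the inter-agent errors, and derives a switched recursion for the latter. Since resets interrupt these recursions, it derives three more: for the average estimate, for the deviations from it, and for its error. It then checks that resets preserve the last quantity and bounds the resulting cascade. Muehlebach and Trimpe (2018) also use a cascade through the inter-agent errors, for a modified architecture whose gains satisfy additional matrix inequalities.

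Here, one scalar inequality replaces these five vector recursions. The stable centralized dynamics never have to be extracted from the switched ones, because stability is applied only to the centralized observer itself. We keep one step from Trimpe's analysis: a withheld measurement is compared with the prediction of the agent that withheld it.

The two devices we use are known in other fields. Telescoping over exact solutions restarted along an approximate one is the "Lady Windermere's fan" argument of numerical integration (Hairer et al., 1993). Nešić et al. (1999) similarly transfer stability between sampled-data models that are close over finite horizons. Wang et al. (2019, Section V-A) analyze federated learning with a centralized iteration restarted at each averaging instant. Our contribution is to show that these devices reduce Trimpe's theorem to a one-step estimate.

### 1.2 Notation

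We write $\mathbb N_N=\{1,\dots,N\}$, and $I_n$ for the identity matrix. The symbol $\|\cdot\|$ denotes a fixed Hölder norm, with any exponent in $[1,\infty]$, and its induced matrix norm. For these norms, a stacked vector $z=(z_1,\dots,z_N)$ with $\|z_i\|\le\delta_i$ for all $i$ satisfies $\|z\|\le\|(\delta_1,\dots,\delta_N)\|$. A matrix is *stable* if its spectral radius is less than one. The powers of such a matrix decay exponentially.

## 2 Preliminaries and Problem Formulation

This section recalls the model of Trimpe (2015).

### 2.1 Networked control system

The process is

$$
x(k)=Ax(k-1)+Bu(k-1)+v(k-1),\qquad y(k)=Cx(k)+w(k), \tag{1}
$$

with state $x(k)\in\mathbb R^n$ and arbitrary disturbances $v$ and $w$. Agent $i\in\mathbb N_N$ owns the blocks $u_i$ and $y_i$ of $u=(u_1,\dots,u_N)$ and $y=(y_1,\dots,y_N)$. Either block may be empty. The corresponding blocks of $B$ and $C$ are $B_i$ and $C_i$.

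### 2.2 Centralized design

The reference observer, with gain $L=[L_1,\dots,L_N]$, is

$$
\begin{aligned}
\hat x_{\mathrm c}(k|k-1)&=A\hat x_{\mathrm c}(k-1)+Bu(k-1),\\
\hat x_{\mathrm c}(k)&=\hat x_{\mathrm c}(k|k-1)+\sum_{\ell\in\mathbb N_N}L_\ell\big(y_\ell(k)-C_\ell\hat x_{\mathrm c}(k|k-1)\big).
\end{aligned}\tag{2}
$$

**Assumption 1.** The matrix $M:=(I_n-LC)A$ is stable.

Fix $c\ge1$ and $\rho\in(0,1)$ such that $\|M^m\|\le c\rho^m$ for all $m\ge0$.

### 2.3 Event-based design

The design parameters are a reset period $K\ge1$ and nonnegative thresholds $\delta^{\mathrm{est}}=(\delta^{\mathrm{est}}_1,\dots,\delta^{\mathrm{est}}_N)$ and $\delta^{\mathrm{ctrl}}=(\delta^{\mathrm{ctrl}}_1,\dots,\delta^{\mathrm{ctrl}}_N)$. Starting from a common stored value $\hat u(-1)$, the agents keep the most recently broadcast inputs:

$$
\hat u_\ell(k)=\begin{cases}u_\ell(k)&\text{if }\|u_\ell(k)-\hat u_\ell(k-1)\|\ge\delta^{\mathrm{ctrl}}_\ell,\\ \hat u_\ell(k-1)&\text{otherwise.}\end{cases}\tag{3}
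$$

At time $k\ge1$, every agent predicts, the agents in the set $I(k)$ broadcast their measurements, and every agent updates:

$$
\hat x_i(k|k-1)=A\hat x_i(k-1)+B\hat u(k-1), \tag{4}
$$

$$
I(k)=\big\{\ell\in\mathbb N_N:\ \|y_\ell(k)-C_\ell\hat x_\ell(k|k-1)\|\ge\delta^{\mathrm{est}}_\ell\big\}, \tag{5}
$$

$$
\hat x_i(k-)=\hat x_i(k|k-1)+\sum_{\ell\in I(k)}L_\ell\big(y_\ell(k)-C_\ell\hat x_i(k|k-1)\big)+d_i(k). \tag{6}
$$

The argument $k-$ marks the value before a possible reset. The value carried to the next step is

$$
\hat x_i(k)=\begin{cases}\frac1N\sum_{j\in\mathbb N_N}\hat x_j(k-)&\text{if }K\text{ divides }k,\\ \hat x_i(k-)&\text{otherwise.}\end{cases}\tag{7}
$$

The signal $d_i$ in (6) models imperfections in agent $i$'s computation or reception.

**Assumption 2.** There is a constant $d^{\max}$ with $\|d_i(k)\|\le d^{\max}$ for all $i$ and $k$.

### 2.4 Problem statement

The goal is to bound $e_i(k):=\hat x_{\mathrm c}(k)-\hat x_i(k)$ and its pre-reset value $e_i(k-):=\hat x_{\mathrm c}(k)-\hat x_i(k-)$. We fix an arbitrary trajectory of (1)–(7). Thus $u$ and $y$ are given sequences, which may be unbounded and may result from feedback.

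## 3 Key Idea: Copies of the Centralized Observer

A *copy* started at time $t$ is a sequence $\xi(k)$, $k\ge t$, that obeys (2) with the given $u$ and $y$ from any initial value $\xi(t)$. The reference $\hat x_{\mathrm c}$ is one such copy. The difference of two copies is multiplied by $M$ at each step. Hence, if both are defined at time $t$,

$$
\|\xi(k)-\xi'(k)\|\le c\rho^{k-t}\|\xi(t)-\xi'(t)\|,\qquad k\ge t. \tag{8}
$$

The next lemma limits how fast the agents can move away from a copy. It does not use stability, and the factor $a$ may be large. Set

$$
\lambda:=1+\sum_{\ell\in\mathbb N_N}\|L_\ell C_\ell\|,\qquad a:=\lambda\|A\|,\qquad b:=\lambda\|B\|\,\|\delta^{\mathrm{ctrl}}\|+\|L\|\,\|\delta^{\mathrm{est}}\|+d^{\max}.
$$

**Lemma 1.** *Let Assumption 2 hold, let $\xi$ be a copy started at time $t$, and put $r(k):=\max_i\|\xi(k)-\hat x_i(k)\|$. Then, for $k>t$,*

$$
r(k)\le\max_i\|\xi(k)-\hat x_i(k-)\|\le a\,r(k-1)+b. \tag{9}
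$$

**Proof.** The first inequality holds because an average of points in a ball lies in that ball.

For the second, let $z_i:=\xi(k|k-1)-\hat x_i(k|k-1)$. By (3), $\|u(k-1)-\hat u(k-1)\|\le\|\delta^{\mathrm{ctrl}}\|$, so

$$
\|z_i\|\le\|A\|\,r(k-1)+\|B\|\,\|\delta^{\mathrm{ctrl}}\|\qquad\text{for all }i.
$$

Let $\Delta_\ell:=y_\ell(k)-C_\ell\hat x_\ell(k|k-1)$ for $\ell\notin I(k)$, and $\Delta_\ell:=0$ otherwise. By (5), the stacked vector satisfies $\|\Delta\|\le\|\delta^{\mathrm{est}}\|$. Subtracting (6) from the update (2) for $\xi$, one sensor at a time, gives

$$
\xi(k)-\hat x_i(k-)=z_i-\sum_{\ell\in I(k)}L_\ell C_\ell z_i+\sum_{\ell\notin I(k)}L_\ell(\Delta_\ell-C_\ell z_\ell)-d_i(k).
$$

The norm of the right side is at most $\lambda\max_j\|z_j\|+\|L\Delta\|+d^{\max}\le a\,r(k-1)+b$. ∎

## 4 Distributed Event-based State Estimation

### 4.1 Stability result

The first assertion below is Theorem 11 of Trimpe (2015). The second makes it quantitative. Set

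$$
\gamma:=(1+a+\dots+a^{K-1})\,b.
$$

**Theorem 2.** *Under Assumptions 1 and 2, the errors $e_i(k)$ and $e_i(k-)$ of the estimator (3)–(7) are bounded for every agent $i$ and all initial conditions. If all agents hold the same estimate at time $s$, as they do at $s=K$, then for all $k>s$,*

$$
\max\{\|e_i(k)\|,\|e_i(k-)\|\}\le c\rho^{k-s}\|e_i(s)\|+\frac{c\,\gamma}{1-\rho}. \tag{10}
$$

**Proof.** Let $t_0=s$, and let $t_1<t_2<\cdots$ be the reset instants after $s$. Let $\xi_j$ be the copy started at $t_j$ from the agents' common estimate. Iterating (9) at most $K$ times from $r(t_j)=0$ gives

$$
\|\xi_j(k)-\hat x_i(k)\|\le\gamma,\qquad t_j<k\le t_{j+1}, \tag{11}
$$

and the same bound with $\hat x_i(k-)$. In particular, $\|\xi_{j-1}(t_j)-\xi_j(t_j)\|\le\gamma$ for $j\ge1$, since $\xi_j(t_j)=\hat x_i(t_j)$.

Given $k>s$, choose $J$ with $t_J<k\le t_{J+1}$, and write

$$
e_i(k)=\big(\hat x_{\mathrm c}(k)-\xi_0(k)\big)+\sum_{j=1}^{J}\big(\xi_{j-1}(k)-\xi_j(k)\big)+\big(\xi_J(k)-\hat x_i(k)\big).
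$$

Apply (11) to the last term and (8) to all the others:

$$
\|e_i(k)\|\le c\rho^{k-s}\|e_i(s)\|+\sum_{j=1}^{J}c\rho^{k-t_j}\gamma+\gamma .
$$

The same estimate holds for $e_i(k-)$, with $\hat x_i(k-)$ in the last term of the decomposition. The exponents $k-t_j$ are distinct positive integers and $c\ge1$, so (10) follows. Taking $s=K$ leaves out only finitely many times, which proves boundedness. ∎

### 4.2 Special cases and variants

The following remarks are not needed for Theorem 2.

**Remark 3 (Perfect communication).** Suppose the initial estimates agree, $d^{\max}=0$, and the input is known exactly, which corresponds to $\delta^{\mathrm{ctrl}}=0$. Then the estimates agree at all times and resets have no effect. We may therefore take $K=1$ and $s=0$ in (10), and obtain

$$
\|e_i(k)\|\le c\|e_i(0)\|+\frac{c}{1-\rho}\|L\|\,\|\delta^{\mathrm{est}}\|.
$$

This is the bound of Trimpe (2015, Theorem 5), which thus needs no separate proof.

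**Remark 4 (Other implementations).** The proofs of (9) and (10) also apply after each of the following changes.

1. Resets occur at least once in every $K$ consecutive steps, and the common new value is any convex combination of the $\hat x_j(k-)$. The proofs use only these two properties of (7). This covers resetting to a single agent's estimate, an option suggested by Trimpe (2015, Section 4.3).
2. Agent $i$ always uses its own measurement and its own true input. In the proof of Lemma 1, replace $I(k)$ by $I(k)\cup\{i\}$, also in the definition of $\Delta$. The bounds on the $z_j$ and on $\Delta$ remain valid.
3. The maps $Ax+Bu$ and $C_\ell x$ are replaced throughout by globally Lipschitz maps $f(x,u)$ and $h_\ell(x)$, and (8) is assumed in place of Assumption 1. Then $\|A\|$ and $\|B\|$ become the Lipschitz constants of $f$ in its two arguments. Each term $L_\ell C_\ell z_j$ becomes a difference of two values of $L_\ell h_\ell$, whose Lipschitz constant replaces $\|L_\ell C_\ell\|$.

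## 5 Distributed Event-based Control

For completeness, we recover the closed-loop result of Trimpe (2015, Theorem 12) by the deduction given there. Let agent $i$ apply $u_i(k)=F_i\hat x_i(k)$, where the $F_i$ are the block rows of a gain $F$. Write $\epsilon_i:=x-\hat x_i$.

**Corollary 5.** *Let Assumptions 1 and 2 hold, let $A+BF$ be stable, and let $v$ and $w$ be bounded. Then $x,\epsilon_1,\dots,\epsilon_N$ are bounded for all initial conditions.*

**Proof.** With $\epsilon_{\mathrm c}:=x-\hat x_{\mathrm c}$, equations (1) and (2) give

$$
\begin{aligned}
\epsilon_{\mathrm c}(k)&=M\epsilon_{\mathrm c}(k-1)+(I_n-LC)v(k-1)-Lw(k),\\
x(k)&=(A+BF)x(k-1)-\sum_{i\in\mathbb N_N}B_iF_i\epsilon_i(k-1)+v(k-1).
\end{aligned}
$$

A stable linear recursion with bounded forcing has bounded solutions, by the geometric series. So $\epsilon_{\mathrm c}$ is bounded. Theorem 2 holds for any input sequence, so $\epsilon_i=\epsilon_{\mathrm c}+e_i$ is bounded. The second recursion then shows that $x$ is bounded. ∎

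## 6 Illustrative Example

For $a>1$, the bound (10) grows exponentially with $K$. Such growth cannot be avoided in general.

Take a scalar process with $A=\alpha>1$, no input, and two agents. Agent 1 has $C_1=L_1=1$ and a positive threshold, and agent 2 has no sensor. Then $M=0$. Let the state and all estimates start at zero, with $v=w=d_1=0$ and $d_2\equiv d>0$.

Up to the first reset, the centralized observer and agent 1 stay at zero, and no measurement is sent. Therefore

$$
|e_2(K-)|=(1+\alpha+\dots+\alpha^{K-1})\,d,
$$

and after the reset both agents carry half this error. Without resets, $e_2$ diverges. In this example $a=2\alpha$, so the base of the exponential in (10) is conservative.

## 7 Concluding Remarks

Under Assumptions 1 and 2, boundedness of the distance to the centralized observer follows from three facts. The agents agree at least every $K$ steps, they leave any centralized trajectory at a limited rate, and centralized trajectories approach each other exponentially. The triggers enter only the second fact, and stability only the third.

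We have not optimized the constants. In (10), the factor $1+a+\dots+a^{K-1}$ multiplies the thresholds as well as $d^{\max}$, so tracking inter-agent errors can give tighter bounds when $d^{\max}$ is small. As in the original theorem, resets are lossless, and dropped packets are covered only when the resulting $d_i$ are bounded.
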